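# Non-saturating GAN training by a single integration

Claude

*Autonomous unpublished manuscript*

## Abstract

Shannon et al. (2020) showed that non-saturating training based on any f-divergence is a hybrid f-GAN scheme for a second f-divergence, which it therefore approximately minimizes. For conventional GANs the second divergence is the softened reverse KL. In this paper we give a simpler proof of the whole result. We integrate the generator's per-sample loss once with respect to the generator density, and take this as the definition of the divergence. The equivalence of the two schemes is then the fundamental theorem of calculus, and the gradient identity is the comparison of an integral with a rectangle.

## 1 Introduction

A generative adversarial network (GAN) trains a *generator* using the scores that a *critic* assigns to its samples (Goodfellow et al., 2014). In the original GAN and in f-GANs (Nowozin et al., 2016), the critic maximizes a lower bound on a divergence and the generator minimizes that same bound. The popular *non-saturating* scheme gives the generator a different loss, so it is not obvious what the scheme minimizes.

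Shannon et al. (2020) answered this question for every f-GAN. Their proof matches second derivatives to find a new f-divergence. It then appeals to the variational bound for that divergence to identify the gradient, and integrates twice to recognize the divergence in examples.

Our contribution is a proof in which one formula does all three jobs (§3.2). Let $p$ be the data density, $q$ the generator density and $h$ the function defining the critic's divergence. The divergence minimized is

$$
\int \left[\int_{p(x)}^{q(x)} -h'\big(p(x)/t\big)\,dt\right] dx .
$$

The innermost integrand is the non-saturating loss that a sample at $x$ would incur if the generator density there were $t$. The idea of integrating a cost over the load that causes it comes from traffic equilibrium theory (Beckmann et al., 1956).

The proof uses only elementary calculus and depends on no cited result. We compare it with earlier proofs in §4.2.

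## 2 f-GAN training

In this section we fix notation, following Shannon et al. (2020), and find the optimal critic.

### 2.1 Divergences and hybrid schemes

Let $p$ and $q_\lambda$ be positive, continuously differentiable probability densities on $\mathbb R^K$. The parameter $\lambda$ ranges over an open subset of $\mathbb R^n$, and $q_\lambda$ is the density of the generator output $g_\lambda(z)$ for noise $z$.

A *defining function* is a $C^2$ function $f:(0,\infty)\to\mathbb R$ with $f(1)=f'(1)=0$ and $f''>0$. We associate with it

$$
D_f(p,q)=\int q\,f(p/q)\,dx,\qquad a_f(\log u)=f'(u),\qquad b_f(\log u)=uf'(u)-f(u).
$$

A critic is a continuously differentiable function $d:\mathbb R^K\to\mathbb R$. Given defining functions $f$ and $h$, the *hybrid $(f,h)$ scheme* trains the critic by gradient ascent on

$$
\int \big[\,p\,a_h(d)-q_\lambda\,b_h(d)\,\big]\,dx \tag{1}
$$

and trains the generator by gradient descent on $-\mathbb E_z[b_f(d(g_\lambda(z)))]$. Ordinary f-GAN training is the case $f=h$.

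### 2.2 The optimal critic

The optimal critic is well known (Nguyen et al., 2010), and we derive it for completeness. Fix $x$ and put $v=e^{d(x)}$. The integrand of (1) is $p\,h'(v)-q_\lambda\,[vh'(v)-h(v)]$, whose derivative in $v$ is $(p-q_\lambda v)\,h''(v)$. This is positive for $v<p/q_\lambda$ and negative for $v>p/q_\lambda$. Hence

$$
d^*_\lambda=\log(p/q_\lambda)
$$

uniquely maximizes the integrand at every $x$, and it is the only critic at which the functional gradient of (1) vanishes.

## 3 Non-saturating GAN training

In this section we define the non-saturating scheme, then state and prove the theorem.

### 3.1 The generator loss

Non-saturating training based on $h$ keeps the critic objective (1) and gives the generator the loss

$$
L(\lambda,d)=-\mathbb E_z\big[a_h(d(g_\lambda(z)))\big]=-\int q_\lambda\,a_h(d)\,dx . \tag{2}
$$

The critic is held fixed when this loss is differentiated.

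Consider a point where the data density is $P$ and the generator density is $t$. Under the optimal critic, a sample at this point incurs the *cost*

$$
c_P(t)=-a_h\big(\log(P/t)\big)=-h'(P/t).
$$

Since $h'$ is increasing, the cost increases with $t$.

### 3.2 Equivalence to divergence minimization

**Theorem** (Shannon et al., 2020). *Let $h$ be a defining function.*

1. *There is exactly one defining function $f$ with $b_f=a_h$, and it satisfies $f''(u)=h''(u)/u$. Thus non-saturating training based on $h$ makes the same updates as the hybrid $(f,h)$ scheme, for every critic and every minibatch.*
2. *At the optimal critic, the non-saturating gradient is the gradient of $D_f$:*

$$
\nabla_\mu L(\mu,d^*_\lambda)\big|_{\mu=\lambda}=\nabla_\mu D_f(p,q_\mu)\big|_{\mu=\lambda}. \tag{3}
$$

As in the original, (3) presupposes that its two sides exist, meaning that both functions of $\mu$ are finite near $\lambda$ and differentiable at $\lambda$. We assume nothing further. The original writes the condition in part 1 as $b_f'=a_h'$, which is equivalent because $b_f(0)=a_h(0)=0$.

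**Proof.** Define $f$ by

$$
Q\,f(P/Q)=\int_P^Q c_P(t)\,dt \qquad (P,Q>0). \tag{4}
$$

This is consistent, since substituting $t=Qs$ turns the right side into $Q\int_1^u h'(u/s)\,ds$ with $u=P/Q$. Clearly $f(1)=0$. Taking $P=1$ shows that $f$ is $C^2$, because $c_1$ is $C^1$.

*Part 1.* Both sides of (4) vanish at $Q=P$, and their derivatives in $Q$ are $-b_f(\log u)$ and $-a_h(\log u)$. So, for differentiable $f$ with $f(1)=0$, equation (4) is equivalent to $b_f=a_h$. This gives existence and uniqueness together. Written out, the identity is $uf'(u)-f(u)=h'(u)$. Setting $u=1$ gives $f'(1)=0$, and differentiating gives $uf''(u)=h''(u)>0$, so $f$ is a defining function.

*Part 2.* An increasing function $c$ satisfies $\int_Q^R c(t)\,dt\ge (R-Q)\,c(Q)$, whichever of $Q$ and $R$ is larger. Hence, by (4) and (2), for $\mu$ near $\lambda$,

$$
\begin{aligned}
D_f(p,q_\mu)-D_f(p,q_\lambda)
&=\int\left[\int_{q_\lambda}^{q_\mu}c_p(t)\,dt\right]dx\\
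&\ge\int (q_\mu-q_\lambda)\,c_p(q_\lambda)\,dx
\;=\;L(\mu,d^*_\lambda)-L(\lambda,d^*_\lambda).
\end{aligned} \tag{5}
$$

Thus $D_f(p,q_\mu)-L(\mu,d^*_\lambda)$ has a local minimum at $\mu=\lambda$, and its gradient there is zero. ∎

By §2.2 and (3), the fixed points of training with an unrestricted critic are exactly the pairs $(\lambda,d^*_\lambda)$ with $\lambda$ a stationary point of $D_f(p,q_\lambda)$. (The original writes the critic at a fixed point as $0$, which is its value when $q_\lambda=p$.) Moreover, if the critic is optimized before each generator step, training is gradient descent on $D_f$. These are the facts that Shannon et al. summarize as *approximate* minimization of $D_f$, the approximation being that a practical critic is not optimal.

The divergence itself can be read from (4). In each of the three cases they consider, we evaluate (4) and then integrate over $x$, using the fact that densities integrate to one.

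- **KL.** Here $h'(u)=\log u$, so $c_P(t)=\log(t/P)$ and (4) equals $Q\log(Q/P)-Q+P$. Hence $D_f(p,q)=\mathrm{KL}(q\,\|\,p)$, the reverse KL.

- **Reverse KL.** Here $h'(u)=1-1/u$, so $c_P(t)=(t-P)/P$ and (4) equals $(Q-P)^2/(2P)$. Hence $D_f(p,q)=\frac12\int (q-p)^2/p\,dx$, half the Neyman $\chi^2$ divergence.

- **Jensen–Shannon**, scaled so that $D_h=4\,\mathrm{JS}$. Here $h'(u)=2\log\frac{2u}{1+u}$. So $a_h(d)=2\log\sigma(d)+2\log2$, with $\sigma$ the logistic sigmoid, and (2) is the conventional non-saturating loss up to scale and shift. With $M=\frac12(P+Q)$, formula (4) equals

  $$
  \int_P^Q 2\log\frac{P+t}{2P}\,dt=4\int_P^M\log\frac sP\,ds=4\Big(M\log\frac MP-M+P\Big).
  $$

  Hence $D_f(p,q)=4\,\mathrm{KL}(\tfrac12p+\tfrac12q\,\|\,p)$.

The last case is their headline result: conventional non-saturating GAN training approximately minimizes the softened reverse KL.

## 4 Discussion

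In this section we interpret formula (4), relate the proof to earlier ones, and note two consequences.

### 4.1 The divergence as a congestion potential

Think of each point $x$ as a road carrying traffic $q(x)$, on which every traveller pays $c_{p(x)}(q(x))$. With the critic frozen, samples move toward cheaper points and ignore their own effect on the costs. Beckmann et al. (1956) showed that equilibria of such travellers minimize the sum over roads of the cost *integrated over the load*. Formula (4) is their potential, with the lower limit chosen so that it vanishes at $q=p$.

The potential differs from the total cost paid. For Jensen–Shannon, put $m=\frac12(p+q)$. Since $q=2m-p$, the total cost is

$$
\int q\,c_p(q)\,dx=2\int q\log\frac mp\,dx=4\,\mathrm{KL}(m\,\|\,p)+2\,\mathrm{KL}(p\,\|\,m).
$$

This is twice the divergence that Poole et al. (2016) associated with the scheme. The discrepancy pointed out by Shannon et al. is therefore the familiar difference between total cost and potential.

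### 4.2 Previous proofs

Shannon et al. (2020, §§2.2 and 3.2) prove the general theorem, drawing on a companion report (Shannon, 2020). Their argument is not long, but each stage needs its own computation. The table shows what replaces each one.

| Task | Original proof | Present proof |
|---|---|---|
| Find $f$ and match the losses | Express $a_h'$ and $b_f'$ through second derivatives, solve for $f''$, integrate twice | Define $f$ by (4), whose derivative is $b_f=a_h$ |
| Identify the gradient | Introduce $a_f$ and a second variational objective, bound it by $D_f$, check that it is tight at the critic trained with $h$ | Compare (4) with a rectangle |
| Recognize the softened reverse KL | Integrate $2/(u^2(1+u))$ twice, then rearrange $qf(p/q)$ | Integrate a logarithm once in (4) |

Some ingredients are shared. Inequality (5) is equivalent to their variational bound at the critic $d^*_\lambda$, although we reach it without constructing that bound. Deducing equal gradients from a tight inequality is the device of Shannon (2020, §3.1). Their identity for reversed divergences (Shannon et al., 2020, Appendix E) amounts to our formula for the derivative of $Qf(P/Q)$ in $Q$, but they do not use it to prove the theorem.

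Arjovsky and Bottou (2017, §2.2.2) treat the Jensen–Shannon case. They combine the gradients of two divergences to obtain the objective $\mathrm{KL}(q\,\|\,p)-2\,\mathrm{JS}(p,q)$. A further rearrangement is needed to see that this is itself a divergence.

Gao et al. (2019, Theorem 3) and Chu et al. (2020, Table 1) also identify the divergence in the Jensen–Shannon case, and the Bregman divergence recorded by Chu et al. gives (5) in that case. Once the answer is known, it can be checked formally by differentiating $m\log(m/p)$ in $q$. That check is our third example read backwards, and it is equally short. It does not cover general $h$ or give the equivalence with a hybrid scheme. Running it forwards produces the answer for every $h$ at once.

Yi et al. (2023, §3.1) give the closest general treatment. They compute the Wasserstein gradient flow of an arbitrary f-divergence and match the resulting factor $u^2f''(u)$ with the derivative of the generator loss. They deduce that every continuously differentiable function with positive derivative is $b_f$ for some strictly convex $f$. Formula (4) gives this $f$ explicitly, with no flow, spatial derivative or matching of second derivatives.

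Shen et al. (2020) give a related gradient formula for general f-divergences. Fawkes and Hartford (2026) give a related correspondence between f-divergences and losses on log probabilities.

### 4.3 Practical implications

Two further facts come directly from the proof:

- Part 2 uses only that the cost is nondecreasing. Replacing $a_h$ by any nondecreasing function, including a clipped or piecewise linear one, therefore gives an objective through (4). Its gradient equals the generator gradient at the optimal critic whenever both exist.
- Exchanging $\lambda$ and $\mu$ in (5) gives a test for steps of any size. Provided the terms are finite, $L(\mu,d^*_\mu)<L(\lambda,d^*_\mu)$ implies $D_f(p,q_\mu)<D_f(p,q_\lambda)$. A step has reduced the divergence if the *new* optimal critic prefers the new generator to the old one.

## Appendix A. Variations on the hypotheses

In this section we record two refinements. Neither is used in the proof above.

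**Strict convexity.** Shannon et al. require defining functions to be strictly convex, and use this in the form $h''>0$, as we have done. Literally, a $C^2$ function is strictly convex when its second derivative is nonnegative and vanishes on no interval. The relation $uf''=h''$ transfers this property from $h$ to $f$, and $c_P$ is still increasing, so the theorem holds with the same proof. The critic $d^*_\lambda$ is still the unique pointwise maximizer in §2.2. The description of fixed points then applies with the critic required to be optimal, since zeros of $h''$ create other stationary critics.

**Differentiability of the divergence.** The existence of the right side of (3) can be deduced from continuity of the training gradient. Let $U$ be an open ball around $\lambda$, and suppose that:

- $D_f(p,q_\lambda)$ is finite;
- $L(\mu,d^*_\nu)$ is finite and differentiable in $\mu$ for all $\mu,\nu\in U$;
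- $G(\mu,\nu)=\nabla_\mu L(\mu,d^*_\nu)$ is continuous at $(\lambda,\lambda)$.

The inner integral in (5) lies between $(q_\mu-q_\lambda)\,c_p(q_\lambda)$ and $(q_\mu-q_\lambda)\,c_p(q_\mu)$. Both are integrable in $x$, so $D_f(p,q_\mu)$ is finite on $U$ and

$$
L(\mu,d^*_\lambda)-L(\lambda,d^*_\lambda)\;\le\;D_f(p,q_\mu)-D_f(p,q_\lambda)\;\le\;L(\mu,d^*_\mu)-L(\lambda,d^*_\mu).
$$

By the mean value theorem, each outer expression equals $G(\xi,\nu)\cdot(\mu-\lambda)$ for some $\xi$ on the segment from $\lambda$ to $\mu$ and some $\nu\in\{\lambda,\mu\}$. By continuity, both are $G(\lambda,\lambda)\cdot(\mu-\lambda)+o(\|\mu-\lambda\|)$. Hence $D_f(p,q_\mu)$ is differentiable at $\lambda$ with gradient $G(\lambda,\lambda)$, which is (3). This two-sided squeeze is a standard device in auction theory (Myerson, 1981).
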